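\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Packet Losses Make Networked Control Systems Easier to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a networked control system (NCS) in which an unknown, possibly unstable, linear plant receives its inputs over a channel that drops packets with unknown probability $q$. Disturbances are arbitrary bounded sequences, and costs are arbitrary locally Lipschitz functions of quadratic growth. Over a perfect channel the best known regret is $\tilde O(T^{2/3})$, even for convex costs. We show that packet losses bring it down to $O(\sqrt T\log T)$, provided the plant has no pole on the unit circle. Our learning rule, IV-UCB, uses the losses as instrumental variables and needs only mean-square stability.

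We also prove matching lower bounds. For single-input plants the minimax regret is $\min\{T^{2/3},\sqrt{T/q}\}$ up to logarithmic factors. It returns to $T^{2/3}$ if poles on the unit circle are allowed, as happens when the actuator holds its last input. The rate $\sqrt T$ also requires the network to pass $\tilde\Omega(T)$ bits to the controller, even if $q$ is known exactly.
\end{abstract}

\section{Introduction}
Control of a known plant over a lossy channel is well understood~\cite{schenato07,costa}, and there are finite-sample results for an unknown loss rate~\cite{gatsis,zhang}. Singh and Kumar~\cite{sk} let both plant and channel be unknown. They gave an optimistic rule with a regret bound of $\tilde O(\sqrt T)$\footnote{$\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.} for scalar plants with i.i.d.\ noise and a fixed quadratic cost; see~\cite{sattar} for general jump systems with stochastic noise. They asked for vector systems and for lower bounds, and argued that the network estimator should not be designed apart from the controller. In their bound a worse network means more regret. The same holds for bandits with action erasures~\cite{hanna,karakas}.

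This work determines how the network affects learning when there is no stochastic model of the disturbance. Without losses this is the nonstochastic control problem. For an unknown plant and convex costs the best known regret there is $\tilde O(T^{2/3})$~\cite{hks,ssh}. The rate $\tilde O(\sqrt T)$ is known when the costs are strongly convex~\cite{simchowitz} or the noise is i.i.d.\ Gaussian~\cite{cck}. The obstacle is that a disturbance can imitate the effect of any input that it can anticipate. The controller must therefore randomize, and it pays for doing so.

We show that a lossy channel removes this obstacle. It randomizes the input at no cost in regret, because the benchmark suffers the losses too. The results are as follows.
\begin{enumerate}
\item With a positive loss rate and no pole on the unit circle, regret $O(\sqrt T\log T)$ is achievable in every dimension. We assume neither convexity nor controllability, and the state may have unbounded fourth moments.
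\item For single-input plants the minimax regret is $\tilde\Theta(\min\{T^{2/3},\sqrt{T/q}\})$. At a fixed margin of stability it thus \emph{decreases} as losses become more frequent.
\item With poles on the unit circle the minimax regret is $\tilde\Theta(T^{2/3})$ in spite of the losses.
\item A controller that receives only $b$ bits from the network has regret $\tilde\Omega(\min\{T^{2/3},T/\sqrt b\})$. This quantifies the concern of~\cite{sk} about separating the two.
\end{enumerate}

Several ingredients are borrowed. Identifying the plant by contrasting lost and delivered packets, and acting optimistically, come from~\cite{sk}. Centering a random action to remove an arbitrary confounder is used for bandits in~\cite{greenewald,kws}, and our estimator is of Anderson--Rubin type~\cite{ar}. Feeding optimistic costs to a rarely switching experts algorithm is due to~\cite{cck}; we use the algorithm of~\cite{gvw}. The lower bounds use the random walk of~\cite{dekel}, and for $q=0$ they are a direct adaptation of that work. The new difficulties are that losses excite only the input directions currently in use, that $A$ is not identifiable, and that the state is heavy-tailed.

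\section{System Model}
The state $x_t\in\bR^n$ and input $u_t\in\bR^m$ satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+\ell_tBu_t+w_t,\qquad t=1,\dots,T,\qquad x_1=0,\quad u_0=0.
\end{equation}
The $\ell_t\in\{0,1\}$ are i.i.d.\ with mean $p$, and $q=1-p$. The parameter $\theta=(A,B,p)$ is unknown. At time $t$ the controller chooses $u_t$ and pays $c_t(x_t,u_t,u_{t-1})$. It then observes $x_{t+1}$, the acknowledgment $\ell_t$ and the function $c_t$.

The sequences $w_t$ and $c_t$ are fixed in advance. We require only that $|w_t|\le1$ and that $c_t$ be \emph{$\Gamma$-admissible} for a given $\Gamma\ge2$, meaning
\[
c_t(0)=0,\qquad |c_t(y)-c_t(y')|\le\Gamma(1+|y|+|y'|)\,|y-y'|.
\]
Let $\cK(\theta,\Gamma)$ be the set of gains $K$ with $\|K\|\le\Gamma$ for which some $P$ satisfies
\begin{equation}\label{eq:lyap}
I\preceq P\preceq\Gamma I,\qquad p(A+BK)^\top P(A+BK)+qA^\top PA\preceq P-I.
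\end{equation}
Every mean-square stabilizing gain lies in this set for large $\Gamma$, so $1/\Gamma$ is a margin of stability. With $(x^K_t,u^K_t)$ the trajectory of~\eqref{eq:sys} under $u_t=Kx_t$, the regret is
\[
R(T)=\bE\sum_{t=1}^Tc_t(x_t,u_t,u_{t-1})-\min_{K\in\cK(\theta,\Gamma)}\bE\sum_{t=1}^Tc_t(x^K_t,u^K_t,u^K_{t-1}).
\]

\begin{assumption}\label{a1}
$\|A\|,\|B\|\le\Gamma$, $p\ge1/\Gamma$, and a given gain $K_0$ belongs to $\cK(\theta,\Gamma)$.
\end{assumption}
\begin{assumption}\label{a2}
$q\ge q_0>0$, and every eigenvalue of $A$ is at distance at least $1/\Gamma$ from the unit circle.
\end{assumption}
The controller knows $T,\Gamma,K_0,q_0$. Let $\Theta_1$ be the set of parameters satisfying Assumption~\ref{a1}, and $\Theta_2$ the set satisfying both assumptions. These sets are compact.

Other models reduce to~\eqref{eq:sys} by enlarging the state. To charge only delivered inputs, append $\ell_{t-1}u_{t-1}$. If the actuator applies $s_t=\ell_tu_t+(1-\ell_t)\mu s_{t-1}$, append $s_{t-1}$ and regard $u_t-\mu s_{t-1}$ as the input. This adds the eigenvalue $\mu$. Assumption~\ref{a2} thus allows any fixed $|\mu|<1$, but excludes the hold-input actuator $\mu=1$ of~\cite{schenato09}.

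\section{Preliminaries on Jump Linear Systems}
\emph{Notation}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|Z\|_2=(\bE|Z|^2)^{1/2}$. Constants, in particular $C<\infty$ and $\rho\in(0,1)$, may change from line to line. They depend on $(n,m,\Gamma)$. They depend on $q_0$ \emph{only when $m>1$} and Assumption~\ref{a2} is used. ``Admissible'' means $C$-admissible, and $K$ is \emph{stable} for $\theta$ if $K\in\cK(\theta,C)$. We take $T$ larger than a constant, since otherwise $K_0$ has regret at most $C$.

Let $K$ be stable for $\theta$. There is a constant $\delta_*>0$ such that~\eqref{eq:lyap} holds with $P-I/2$ on the right when $p$ is moved by at most $\delta_*$. Suppose the $\ell_t$ are independent with means within $\delta_*$ of $p$. Then the transition matrix $\Phi(t,s)=(A+\ell_{t-1}BK)\cdots(A+\ell_sBK)$ satisfies $\bE\|\Phi(t,s)\|^2\le C\rho^{2(t-s)}$. If $d_{t+1}=(A+\ell_tBK)d_t+r_t$, where $d_\tau$ is independent of $(\ell_s)_{s\ge\tau}$ and $r_t$ of $(\ell_s)_{s>t}$, it follows that
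\begin{equation}\label{eq:iss}
\|d_t\|_2\le C\rho^{t-\tau}\|d_\tau\|_2+C\sum_{\tau\le s<t}\rho^{t-s}\|r_s\|_2 .
\end{equation}

Given a starting time $\tau$ and a deterministic sequence $v$ with $|v_t|\le C$, define the \emph{simulated trajectory}
\[
X_{\tau-1}=X_\tau=0,\qquad X_{t+1}=(A+\ell_tBK)X_t+v_t\quad(t\ge\tau).
\]
In a simulation the $\ell_t$ are always fresh Bernoulli$(p)$ variables. For admissible $\phi$ put
\[
F_t(\phi;\theta,v,K)=\bE\,\phi(X_t,KX_t,KX_{t-1}).
\]

\begin{lemma}\label{l:lip}
We have $\|X_t\|_2\le C$ and $|F_t|\le C$. Let $K'$ be stable, $|v'_t|\le C$ and $|p-p'|\le\delta_*$. Replacing $(v,K,p)$ by $(v',K',p')$ changes $F_t$ by at most
$C\big(\sum_{\tau\le s<t}\rho^{t-s}|v_s-v'_s|+\|K-K'\|+|p-p'|\big)$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\bE|\phi(Z)-\phi(Z')|\le C(1+\|Z\|_2+\|Z'\|_2)\|Z-Z'\|_2$. With~\eqref{eq:iss} this gives everything except the dependence on $p$. For that, change the mean of one $\ell_s$ at a time. The effect is $|p-p'|$ times the difference of the conditional expectations given $\ell_s=1$ and $\ell_s=0$. The two trajectories differ by $BKX_s$ at time $s+1$, so this difference is at most $C\rho^{t-s}$. Now sum over $s$.
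\end{proof}

\begin{lemma}\label{l:res}
Let $H$ be a $d\times d$ matrix with $d,\|H\|\le C$, whose spectrum is at distance at least $1/C$ from the unit circle. Expand $(zI-H)^{-1}=\sum_{i\in\mathbb Z}G_iz^{-i}$ on $|z|=1$. Then
\[
G_{i+1}-HG_i=\mathbf 1\{i=0\}I,\qquad G_i=\sum_{k<d}\gamma_{i,k}H^k,\qquad|\gamma_{i,k}|\le C\rho^{|i|}.
\]
If the spectrum is inside the circle, then $G_{i+1}=H^i$ for $i\ge0$.
\end{lemma}
\begin{proof}
By Cayley--Hamilton, $(zI-H)^{-1}=\sum_{k<d}a_k(z)H^k/\det(zI-H)$ for polynomials $a_k$ with bounded coefficients. The scalar ratios are bounded and analytic on a fixed annulus around the circle. Cauchy's estimates bound their Laurent coefficients. The other claims follow by comparing coefficients.
\end{proof}

The next lemma handles heavy tails. It says that a gain cannot use an input direction only during rare large excursions.

\begin{lemma}[Reverse H\"older inequality]\label{l:rh}
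Let $p\ge1/\Gamma$, $q\ge q_0$, and let $M$ be an $m\times m$ matrix with $\|M\|\le1$. For every finite interval $J\subset[\tau,\infty)$,
\[
\sum_{t\in J}\|MKX_t\|_2\le C\sum_{t\in J}\bE\frac{|MKX_t|}{1+|X_t|}+C .
\]
\end{lemma}
\begin{proof}
Extend $v$ by zero if necessary. Put $\bar X_t=\bE X_t$ and $a_s=BK\bar X_s$. Subtracting the recursion for the mean gives
\[
X_t=\bar X_t+\sum_{\tau\le s<t}(\ell_s-p)\Phi(t,s+1)a_s .
\]
We claim that
\begin{equation}\label{eq:l2l1}
\|MKX_t\|_2\le C\sum_{s\ge\tau}\rho^{|t-s|}\,\bE|MKX_s|.
\end{equation}
If $m=1$, then $M$ is a scalar and $\|MK\Phi(t,s+1)a_s\|_2\le C\rho^{t-s}|MK\bar X_s|$, which proves the claim.

If $m>1$, let $\mathcal L(Z)=p(A+BK)Z(A+BK)^\top+qAZA^\top$ and
\[
\psi_s(k)=\|MK\Phi(s+1+k,s+1)a_s\|_2^2=\operatorname{tr}\big(MK\mathcal L^k(a_sa_s^\top)K^\top M^\top\big).
\]
Since $\|\mathcal L^k\|\le C\rho^{k}$, Lemma~\ref{l:res} gives $\psi_s(k)\le C\rho^k\sum_{i<n^2}\psi_s(i)$. Moreover,
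\[
\bE\big[(\ell_s-p)X_{s+1+i}\mid\ell_{s+1},\dots,\ell_{s+i}\big]=pq\,\Phi(s+1+i,s+1)a_s .
\]
For $i<n^2$ every value of the conditioning variables has probability at least $1/C$. Hence $\psi_s(i)^{1/2}\le C\,\bE|MKX_{s+1+i}|$, and~\eqref{eq:l2l1} follows.

Sum~\eqref{eq:l2l1} over $t\in J$. The indices $s\notin J$ contribute at most $C$. Finally, two applications of Cauchy--Schwarz give, for any $\epsilon>0$,
\[
\bE|MKX_t|\le C\Big(\bE\frac{|MKX_t|}{1+|X_t|}\Big)^{1/2}\|MKX_t\|_2^{1/2}\le\frac C\epsilon\,\bE\frac{|MKX_t|}{1+|X_t|}+\epsilon\|MKX_t\|_2 .
\]
For a small constant $\epsilon$ the last term is absorbed on the left side of the lemma.
\end{proof}

\section{Upper Confidence Bounds with Instrumental Variables (IV-UCB)}
The main loop uses a finite set $\cN$ of gains, with $\log|\cN|\le C\log T$, and a compact set $\Theta$ of models. Every gain in $\cN$ is stable for every model in $\Theta$. The loop restarts the clock at $1$ and divides time into episodes $\cI=[\tau,\tau')$ of length $L=\lceil\sqrt T\rceil$; the last may be shorter.

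Let $z_t=u_t/(1+|x_t|)$, except that when $m=1$ we put $z_t=0$ in the last $n$ slots of each episode. At the start $\tau$ of an episode define
\[
\Sigma=\sum_{t<\tau}z_tz_t^\top,\qquad V=I+\Sigma,\qquad M=(I+\Sigma/\lambda)^{-1/2},\qquad\lambda=\frac{\log T}{q_0}.
\]
A model $\theta'=(A',B',p')$ implies the disturbances $w_t(\theta')=x_{t+1}-A'x_t-\ell_tB'u_t$. The true disturbances are uncorrelated with the losses. Accordingly, let $\hat\theta=(\hat A,\hat B,\hat p)$ minimize over $\Theta$ the statistic
\begin{equation}\label{eq:stat}
\cD(\theta')=\frac1{\sqrt\tau}\Big|\sum_{t<\tau}(\ell_t-p')\Big|+\max_{0\le i\le n}\Big\|\sum_{t<\tau-n}(\ell_t-p')\frac{w_{t+i}(\theta')}{1+|x_t|}z_t^\top V^{-1/2}\Big\|.
\end{equation}
During the episode, $\hat w_t$ is the projection of $w_t(\hat\theta)$ on the ball of radius $\bar w$. The optimistic cost of a gain is
\[
\hat g_t(K)=F_t\big(c_t-\alpha|Mu|;\hat\theta,\hat w,K\big),
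\]
where $u$ denotes the current-input argument. All simulations start at the beginning of the current episode. The constants $\bar w,\alpha,\Lambda$ are chosen sufficiently large, in this order. By Lemma~\ref{l:lip}, $\hat l_t=(\hat g_t+\Lambda)/(2\Lambda)$ then takes values in $[0,1]$.

\medskip
\noindent\textbf{Algorithm 1 (IV-UCB).}
\begin{enumerate}
\item \emph{Warm-up.} For $N=\lceil\sqrt T\rceil$ slots, perturb $K_0$ as described before Lemma~\ref{l:warm}, obtaining a coarse model $\theta_0\in\Theta_2$. Let $\cN\subset\cK(\theta_0,\Gamma_1)$ be a smallest $1/T$-net of that set. Let $\Theta=\{\theta'\in\Theta_2:\cN\subset\cK(\theta',\Gamma_2)\}$.
\item \emph{Main loop.} Let $\pi_1$ be uniform on $\cN$. At the start of each episode compute $\hat\theta,M$ and draw $K_\tau\sim\pi_\tau$. In each slot:
\begin{enumerate}
\item Send $u_t=K_tx_t$, and set $\pi_{t+1}(K)\propto\pi_t(K)e^{-\hat l_t(K)/L}$.
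\item If the episode continues, keep $K_{t+1}=K_t$ with probability $e^{-\hat l_t(K_t)/L}$. Otherwise redraw $K_{t+1}\sim\pi_{t+1}$.
\end{enumerate}
\item \emph{Guard.} If $|x_t|>T^{1/\nu}$ at any time after the warm-up, use $K_0$ from then on.
\end{enumerate}
The constants $\Gamma_2\ge\Gamma_1\ge\Gamma$ and $\nu$ come from Lemmas~\ref{l:warm} and~\ref{l:mom}. Note that $\theta_0\in\Theta$.

\medskip
Sections~\ref{s:est}--\ref{s:reg} analyze the main loop without the guard. There we assume $\theta\in\Theta\subset\Theta_2$ and $\bE Y_1\le C$, where
\[
Y_t=1+|x_t|^2+|u_{t-1}|^2 .
\]
The objects $\cN,\Theta,x_1,u_0$ may be random, but are determined before the loop starts. Let $\cF_t$ be the history up to and including the choice of $u_t$, so that $\ell_t$ is independent of $\cF_t$. Let $\bE_\tau$ denote expectation given the history just before $K_\tau$ is drawn.

\section{Large Deviation Bounds on the Markov Parameters}\label{s:est}
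Write $\Delta_A=A-\hat A$ and $\Delta_B=B-\hat B$. We bound the errors in the Markov parameters $A^iB$, in the directions in which inputs have been sent.

\begin{lemma}\label{l:iv}
Consider any causal inputs with $|u_t|\le C(1+|x_t|)$, and take $z_t=u_t/(1+|x_t|)$ for all $t$. Let $\hat\theta$ minimize~\eqref{eq:stat} over a compact set of models of norm at most $C$ that contains $\theta$. For $2\le\tau\le T$ and any constant $k_0$, with probability at least $1-T^{-k_0}$,
\[
|\hat p-p|\le C\sqrt{\log T/\tau},\qquad\|(A^iB-\hat A^i\hat B)V^{1/2}\|\le C'\sqrt{\log T}\quad(0\le i\le n).
\]
Here $C'$ depends in addition on a positive lower bound for $pq$.
\end{lemma}
\begin{proof}
Put $\beta=\sqrt{\log T}$. For a sequence of vectors $a_t$ let $\cS(a_t)=\sum_{t<\tau-n}a_tz_t^\top V^{-1/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|\cS(a_t)\|^2\le\sum_{t<\tau-n}|a_t|^2 .
\end{equation}
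We use \cite[Theorem 1]{aps}: if $z_t$ is predictable, $\eta_t$ is conditionally $\sigma$-sub-Gaussian and $V_s=I+\sum_{t<s}z_tz_t^\top$, then with probability at least $1-\delta$,
$|V_s^{-1/2}\sum_{t<s}\eta_tz_t|^2\le2\sigma^2\log(\det(V_s)^{1/2}/\delta)$ for all $s$. Applied to each coordinate, it gives
\begin{equation}\label{eq:mart}
\|\cS((\ell_t-p)a_t)\|\le C\beta\quad\text{if $a_t$ is $\cF_t$-measurable and $|a_t|\le C$},
\end{equation}
outside an event of probability $T^{-k_0-1}$. We use~\eqref{eq:mart} for a bounded number of sequences, none of which depends on $\hat\theta$.

By~\eqref{eq:mart} and Hoeffding's inequality, $\cD(\hat\theta)\le\cD(\theta)\le C\beta$. This gives the bound on $\hat p$. For $i\le n$ we have $1+|x_{t+i}|\le C(1+|x_t|)$, so $w_{t+i}(\hat\theta)/(1+|x_t|)$ is bounded. By~\eqref{eq:cs}, replacing $\hat p$ by $p$ in the second term of $\cD(\hat\theta)$ changes it by at most $C|\hat p-p|\sqrt\tau\le C\beta$. Therefore $e_t=w_t(\hat\theta)-w_t=\Delta_Ax_t+\ell_t\Delta_Bu_t$ satisfies
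\begin{equation}\label{eq:moment}
\Big\|\cS\Big((\ell_t-p)\frac{e_{t+i}}{1+|x_t|}\Big)\Big\|\le C\beta,\qquad0\le i\le n.
\end{equation}

Let $E_0=\Delta_B$ and $E_k=\Delta_AA^{k-1}B$. Unrolling~\eqref{eq:sys},
\[
e_{t+i}=\Delta_A\xi_{t,i}+E_i\ell_tu_t+\sum_{k<i}E_k\ell_{t+i-k}u_{t+i-k},\qquad\xi_{t,i}=A^ix_t+\sum_{j<i}A^{i-1-j}w_{t+j}.
\]
We insert this in~\eqref{eq:moment} and treat the three parts in turn. The first contributes at most $C\beta$, by~\eqref{eq:mart} with $a_t=\xi_{t,i}/(1+|x_t|)$. Since $(\ell_t-p)\ell_t=pq+q(\ell_t-p)$, the second contributes
\[
pqE_i\cS(z_t)+qE_i\cS((\ell_t-p)z_t)=pqE_iV^{1/2}+O(q\beta).
\]
By~\eqref{eq:cs}, term $k$ of the third contributes at most $C(\sum_{t<\tau}|E_kz_t|^2)^{1/2}\le C\|E_kV^{1/2}\|$. Thus
\[
pq\,\|E_iV^{1/2}\|\le C\beta+C\sum_{k<i}\|E_kV^{1/2}\|,
\]
and induction bounds each $\|E_iV^{1/2}\|$. The lemma follows from the identity
\begin{equation}\label{eq:markov}
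A^{k+1}B-\hat A^{k+1}\hat B=\hat A(A^kB-\hat A^k\hat B)+\Delta_AA^kB .
\end{equation}
\end{proof}

\begin{lemma}\label{l:conf}
For each episode of the main loop except the first, the following event $\cE_\tau$ has probability at least $1-1/T$:
\[
|\hat p-p|\le C\sqrt{\log T/\tau},\qquad|(A^iB-\hat A^i\hat B)u|\le C|Mu|\quad\text{for all }u\in\bR^m,\ 0\le i\le n.
\]
\end{lemma}
\begin{proof}
The errors are bounded by $C$, and $M^{-2}\preceq I+V/\lambda$. For $m>1$ the claim therefore follows from Lemma~\ref{l:iv}.

Let $m=1$. The bound on $\hat p$ is proved as before. It remains to show $qV|E_i|^2\le C\beta^2$ with $C$ free of $q$. This is trivial if $qV<\beta^2$, so we work on the event $qV\ge\beta^2$.

We use Freedman's inequality~\cite{freedman} with a dyadic union bound over the variance. It says that a martingale with at most $T$ bounded increments and total conditional variance $\mathsf V$ is at most $C(\beta\sqrt{\mathsf V}+\beta^2)$ in absolute value, with probability at least $1-T^{-2}$. The martingales in~\eqref{eq:mart} have $\mathsf V\le CqV$, and $\sum_{t<\tau}(\ell_t-p)$ has $\mathsf V\le q\tau$. Since $\beta^2\le qV\le Cq\tau$, the bounds~\eqref{eq:mart}, $\cD(\theta)\le C\beta$ and~\eqref{eq:moment} all hold with $\sqrt q\beta$ in place of $\beta$.

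Only the third part of $e_{t+i}$ needs a new argument. With $j=i-k$, its term $k$ contributes $E_kV^{-1/2}\sum_tZ_t$, where
\[
Z_t=(\ell_t-p)z_t\frac{\ell_{t+j}u_{t+j}}{1+|x_t|},\qquad\bE[Z_t^2\mid\cF_t]\le Cqz_t^2 .
\]
If $z_t\ne0$, the slots $t,\dots,t+j$ lie in one episode. Given $\cF_t$ and $\ell_t$, the gain is then constant over these slots except with probability $n/L$. With the gain frozen, changing $\ell_t$ from $0$ to $1$ changes the conditional mean of $\ell_{t+j}u_{t+j}$ by $pK_t(A+pBK_t)^{j-1}Bu_t$. Hence
\[
\sum_t\big|\bE[Z_t\mid\cF_t]\big|\le Cq\sum_t|z_t|\big(|z_t|+1/L\big)\le CqV .
\]
Along each residue class modulo $n+1$, the centered $Z_t$ are martingale differences. So $|\sum_tZ_t|\le CqV+C\beta\sqrt{qV}\le CqV$. Altogether,
\[
pq|E_i|\sqrt V\le C\sqrt q\,\beta+Cq\sum_{k<i}|E_k|\sqrt V .
\]
Divide by $p\sqrt q$ and use induction on $i$.
\end{proof}

\section{Moment Bounds on the System State}
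This section uses only that the gains in $\cN$ are stable for $\theta$, and that a redraw inside an episode has conditional probability at most $1/L$.

\begin{lemma}\label{l:mom}
There is a constant $\nu\in(0,1]$ such that $\bE[|x_t|^r\mid\cF_s]\le C(1+|x_s|^r)$ for $s\le t$ and $2\le r\le2+2\nu$.
\end{lemma}
\begin{proof}
Let $U_t=1+x_t^\top P_{K_t}x_t$, with $P_K$ from~\eqref{eq:lyap}. A redraw multiplies $U$ by at most $C$. Inside an episode, therefore,
\[
\bE[U_{t+1}\mid\cF_t]\le(1+C/L)(\rho U_t+C)\le\rho'U_t+C
\]
with $\rho'<1$. Also $U_{t+1}\le C_1U_t$ surely. For $0\le a\le\nu$ this gives
\[
\bE[U_{t+1}^{1+a}\mid\cF_t]\le C_1^a(\rho'U_t^{1+a}+CU_t^a)\le\rho''U_t^{1+a}+C,
\]
with $\rho''<1$ if $\nu$ is small. The start of an episode costs another factor $C$. This happens once in $L$ steps, and $C(\rho'')^L\le1/2$.
\end{proof}

\begin{lemma}\label{l:transfer}
If the admissible functions $\phi_t$ are determined before $K_\tau$ is drawn, then
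\[
\Big|\bE_\tau\sum_{t\in\cI}\big(\phi_t(x_t,u_t,u_{t-1})-F_t(\phi_t;\theta,w,K_t)\big)\Big|\le CY_\tau .
\]
The same holds for the trajectory of any fixed stable gain.
\end{lemma}
\begin{proof}
Run the gain $K$ from time $t$, with state $x$ and previous input $u^-$. Let $h^K_t(x,u^-)$ be the expected sum of $\phi_s-F_t'$ over $s\in[t,\tau')$, where for each $s$ the term $F'_t$ stands for $F_s(\phi_s;\theta,w,K)$. Couple this run with the simulated trajectory through the same losses. Their difference decays geometrically by~\eqref{eq:iss}, so $|h^K_t(x,u^-)|\le C(1+|x|^2+|u^-|^2)$. The summand in the lemma equals
\[
h_t^{K_t}(x_t,u_{t-1})-\bE\big[h_{t+1}^{K_t}(x_{t+1},u_t)\mid\cF_t\big],
\]
and $h_{\tau'}=0$. The expected sum telescopes to the initial term plus the expectations of $(h_{t+1}^{K_{t+1}}-h_{t+1}^{K_t})(x_{t+1},u_t)$. By Lemma~\ref{l:mom}, each of these is at most $CY_\tau/L$ in absolute value.
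\end{proof}

\section{Regret Analysis of IV-UCB}\label{s:reg}
Fix an episode other than the first, on which $\cE_\tau$ holds. Since $\tau>L$, we have $|\hat p-p|\le\delta_*$. Define the true cost and the width of a gain by
\[
f_t(K)=F_t(c_t;\theta,w,K),\qquad\omega_t(K)=F_t\Big(\frac{|Mu|}{1+|x|};\theta,w,K\Big).
\]
The matrix $\hat A$ may be far from $A$. We show that the unidentified part of the error can be moved into the disturbance, in the same way for all gains. This is where the eigenvalue condition enters.

Let $G_i$ be given by Lemma~\ref{l:res} for $H=A$. Extend $w$ by zero outside the horizon, and put
\[
x^\circ_t=\sum_sG_{t-s}w_s,\qquad w^\circ_t=w_t+\Delta_Ax^\circ_t .
\]
The sequence $x^\circ$ is bounded even if $A$ is unstable. It is a zero-input trajectory of both models:
\[
x^\circ_{t+1}=Ax^\circ_t+w_t=\hat Ax^\circ_t+w^\circ_t .
\]
We choose $\bar w$ to exceed the constant bound on $|w_t^\circ|$, and define
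\[
g_t(K)=F_t\big(c_t-\alpha|Mu|;(\hat A,\hat B,p),w^\circ,K\big).
\]
The controller cannot compute $g_t$. Unlike $\hat g_t$, however, it is determined before $K_\tau$ is drawn.

\begin{lemma}\label{l:resid}
Let $J=[t_0,t_1)$. Suppose that $d_{t+1}=Ad_t+Bv_t$ on $J$, or that $d_{t+1}=\hat Ad_t+\hat Bv_t$ on $J$. Then for $t\in J$,
\[
|\Delta_Ad_t+\Delta_Bv_t|\le C\sum_{s\in J}\rho^{|t-s|}|Mv_s|+C\rho^{t-t_0}|d_{t_0}|+C\rho^{t_1-t}|d_{t_1}| .
\]
\end{lemma}
\begin{proof}
Both matrices satisfy the eigenvalue condition, so by symmetry it is enough to treat the first case. Summation by parts gives
\[
d_t=\sum_{s\in J}G_{t-s}Bv_s+G_{t-t_0+1}d_{t_0}-G_{t-t_1+1}d_{t_1}.
\]
By $\cE_\tau$ and~\eqref{eq:markov}, both $|\Delta_Bv|$ and $|\Delta_AA^kBv|$, $k<n$, are at most $C|Mv|$. Lemma~\ref{l:res} then gives $|\Delta_AG_iBv|\le C\rho^{|i|}|Mv|$.
\end{proof}

\begin{lemma}[Optimism]\label{l:opt}
For every $K\in\cN$ and every interval $J\subset\cI$,
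\[
-C\le\sum_{t\in J}\big(f_t(K)-g_t(K)\big)\le C\sum_{t\in J}\omega_t(K)+C .
\]
\end{lemma}
\begin{proof}
Let $X$ and $\tilde X$ be the simulated trajectories defining $f_t$ and $g_t$, with the same losses. Their difference $D=X-\tilde X$ satisfies both
\begin{align}
D_{t+1}&=(\hat A+\ell_t\hat BK)D_t+\Delta_A(X_t-x^\circ_t)+\ell_t\Delta_BKX_t,\label{eq:d1}\\
D_{t+1}&=(A+\ell_tBK)D_t+\Delta_A(\tilde X_t-x^\circ_t)+\ell_t\Delta_BK\tilde X_t.\notag
\end{align}
Lemma~\ref{l:resid} bounds the forcing terms: take $(d_t,v_t)=(X_t-x_t^\circ,\ell_tKX_t)$ in the first line and $(\tilde X_t-x_t^\circ,\ell_tK\tilde X_t)$ in the second. All boundary values are bounded in $L^2$. By~\eqref{eq:iss} and Lemma~\ref{l:rh},
\[
\sum_J\|D_t\|_2\le C\min\Big\{\sum_J\omega_t(K),\ \sum_J\bE|MK\tilde X_t|\Big\}+C .
\]
Furthermore,
\[
\big|f_t(K)-g_t(K)-\alpha\,\bE|MK\tilde X_t|\big|\le C\|D_t\|_2 .
\]
The constants so far do not depend on $\alpha$, so a large $\alpha$ gives the lower bound. For the upper bound, use $\bE|MK\tilde X_t|\le\|MKX_t\|_2+C\|D_t\|_2$ and Lemma~\ref{l:rh} once more.
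\end{proof}

For a gain $K\in\cN$ determined before the loop starts, Lemma~\ref{l:opt} gives
\begin{equation}\label{eq:decomp}
\sum_{\cI}\big(f_t(K_t)-f_t(K)\big)\le R_1+R_2+C,
\end{equation}
where $R_1=\sum_{\cI}(f_t(K_t)-g_t(K_t))$ and $R_2=\sum_{\cI}(g_t(K_t)-g_t(K))$. We bound both in terms of
\[
\cB=Y_\tau+\bE_\tau\sum_{t\in\cI}|Mz_t| .
\]

\subsection{Bounding $R_1$}
\begin{lemma}\label{l:r1}
We have $\bE_\tau R_1\le C\cB$ and $\bE_\tau\sum_{\cI}|Mu_t|\le C\cB$.
\end{lemma}
\begin{proof}
Split the episode into the maximal intervals on which $K_t$ is constant. Their expected number is at most $2$. Apply Lemmas~\ref{l:opt} and~\ref{l:rh} on each of them. This bounds both $\bE_\tau R_1$ and $\bE_\tau\sum_{\cI}F_t(|Mu|;\theta,w,K_t)$ by $C\,\bE_\tau\sum_{\cI}\omega_t(K_t)+C$. Now apply Lemma~\ref{l:transfer} to $|Mu|/(1+|x|)$ and to $|Mu|$. The slots in which $z_t$ was set to zero contribute at most $C$.
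\end{proof}

\subsection{Bounding $R_2$}
\begin{lemma}\label{l:r2}
$\displaystyle\bE_\tau R_2\le\bE_\tau\sum_{\cI}\big(\langle\pi_t,\hat g_t\rangle-\hat g_t(K)\big)+C\cB+CL\sqrt{\log T/\tau}$.
\end{lemma}
\begin{proof}
Since $w^\circ_t$ lies in the ball on which we project,
\begin{equation}\label{eq:what}
|\hat w_t-w^\circ_t|\le|\Delta_A(x_t-x^\circ_t)+\ell_t\Delta_Bu_t| .
\end{equation}
Apply Lemma~\ref{l:resid} to the actual trajectory, and then Lemma~\ref{l:lip}. This gives
\[
\sum_{\cI}\|\hat g_t-g_t\|_\infty\le C\sum_{\cI}|Mu_t|+C(1+|x_\tau|+|x_{\tau'}|)+CL|\hat p-p| .
\]
By Lemmas~\ref{l:r1} and~\ref{l:mom}, the conditional mean of the right side is at most $C\cB+CL\sqrt{\log T/\tau}$. Lemma~\ref{l:lazy} of the Appendix completes the proof.
\end{proof}

\subsection{Summing over episodes}
\begin{lemma}\label{l:core}
Over the whole main loop, $\bE\sum_t\big(c_t(x_t,u_t,u_{t-1})-f_t(K)\big)\le C\sqrt{T/q_0}\,\log T$.
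\end{lemma}
\begin{proof}
By Lemma~\ref{l:mom}, $\bE Y_\tau\le C$. By Lemma~\ref{l:transfer}, replacing $c_t$ by $f_t(K_t)$ therefore costs $C\sqrt T$. On episodes where $\cE_\tau$ holds, use~\eqref{eq:decomp} with Lemmas~\ref{l:r1} and~\ref{l:r2}. On the others, including the first, use $|f_t|,|\hat g_t|\le C$; their expected total length is at most $L+1$. The quantity in the lemma is thus at most
\[
\bE\sum_t\big(\langle\pi_t,\hat g_t\rangle-\hat g_t(K)\big)+C\,\bE\sum_t|Mz_t|+C\sqrt{T\log T}.
\]
The standard bound for exponential weights~\cite[Theorem 2.2]{cbl} holds for every loss sequence. It bounds the first sum by $2\Lambda(L\log|\cN|+T/L)\le C\sqrt T\log T$. Lemma~\ref{l:ell} bounds the second.
\end{proof}

\section{Lower Bounds on Regret}
We also consider controllers with limited access to the network. A \emph{$b$-bit controller} sees the states but not the acknowledgments. Before slot $t$ it may get a message from a network monitor, which knows only $\ell_1,\dots,\ell_{t-1}$ and a shared random seed. The whole record of messages, including their timing, takes at most $2^b$ values. Ordinary controllers are the case $b=T$.

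\begin{lemma}\label{l:lb}
Let $n\ge2$, $0\le q\le1/2$, and let $\Gamma$ and $T$ exceed a numerical constant. For every $b$-bit controller, even one that knows $p$, there is an instance satisfying Assumption~\ref{a1} with $A=0$, $K_0=0$ and one fixed, known, convex cost, on which
\[
R(T)\ge\frac{1}{C\log^{3/2}T}\min\Big\{T^{2/3},\frac T{\sqrt{\min\{qT,b\}}}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{The instance.} It suffices to take $n=2$ and $m=1$, and to pad with zeros. Put
\[
h=\lfloor\log_2T\rfloor+1,\quad\sigma=\frac1{8h},\quad S_0=T^{2/3},\quad k_*=\max\{S_0,\min\{qT,b\}\},\quad\epsilon=\frac{c_0}{\sqrt{h^3k_*}},
\]
where $c_0$ is a small numerical constant. For $\chi=\pm1$, the state $(e,y)$ and the cost are given by
\[
e_{t+1}=\tfrac12,\qquad y_{t+1}=\chi\epsilon\ell_tu_t+W_t,\qquad c=y_t+|u_t-u_{t-1}|+(|u_t|-1)_+^2 .
\]
Following~\cite{dekel}, let $r(t)$ be $t$ minus the largest power of two dividing $t$. Let $W_0=0$ and $W_t=W_{r(t)}+\xi_t$, with independent $\xi_t\sim\mathrm N(0,\sigma^2)$. Each $W_t$ is a sum of at most $h$ increments. Each $s\ge1$ lies in at most $h$ intervals $(r(t),t]$, and equals $r(t)$ for at most $h$ values of $t$. The actual instance clips $W_t$ to $[-\frac12,\frac12]$. This changes the sequence with probability at most $2Te^{-8h}<0.01$. It is enough to bound the regret averaged over $W$.

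\emph{Reduction to a test.} Let $\bar u_t$ be $u_t$ clipped to $[-1,1]$. Put $o_t=(|u_t|-1)_+$ and $S=\sum_t(|u_t-u_{t-1}|+o_t^2)$. The gain $u=-2\chi e$ satisfies~\eqref{eq:lyap} with $P=2I$, and sends $-\chi$ for $t\ge2$. We compare with this gain. Since $\ell_t$ is independent of $u_t$, and $\epsilon o_t\le(o_t^2+\epsilon^2)/2$,
\begin{equation}\label{eq:lbreg}
R(T)\ge\bE\Big[\epsilon p\sum_{t<T}(1+\chi\bar u_t)+\frac S2\Big]-\epsilon^2T-2 .
\end{equation}
The bracket is nonnegative. Outside the event $\cA_\chi=\{S\le S_0,\ \chi\sum_{t<T}\bar u_t<0\}$ it is at least $\min\{S_0/2,\epsilon p(T-1)\}=\epsilon p(T-1)$.

Modify the controller so that it sends zero forever once its next input would push the running sum in $S$ above $S_0$. We interpret $\cA_\chi$ as failing when this happens, so its probability is unchanged. Now the inputs are bounded, $\sum o_t^2\le S_0$, and $\sum|\bar u_t-\bar u_{t-1}|\le S_0+1$.

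\emph{The information bound.} Let $O_t$ consist of the seed, the entire message record, and $y_1,\dots,y_{t+1}$. Let $\bP_\chi$ be the law of $O=O_T$ for the modified controller and unclipped $W$. We also allow $\chi=0$. The law of $O_0$ does not depend on $\chi$, and
\[
y_{t+1}-y_{r(t)+1}=\mu_t+\xi_t,\qquad\mu_t=\chi\epsilon(\ell_tu_t-\ell_{r(t)}u_{r(t)}).
\]
Given $O_{t-1}$, let $\varphi$ be the density of $\mu_t+\xi_t$ relative to $\mathrm N(0,\sigma^2)$. Differentiating the Gaussian mixture shows that $(\log\varphi)'=\bE[\mu_t\mid O_t]/\sigma^2$ at the observed value. The Gaussian logarithmic Sobolev inequality~\cite{gross} bounds the relative entropy of this conditional law by $\frac{\sigma^2}2\bE[((\log\varphi)')^2\mid O_{t-1}]$. By the chain rule and Jensen's inequality,
\[
\mathrm{KL}(\bP_\chi\|\bP_0)\le\frac1{2\sigma^2}\sum_t\bE\big(\bE[\mu_t\mid O]\big)^2 .
\]
Let $\hat\ell_t=\bE[\ell_t\mid O]$ and $H=\sum_t\bE(\hat\ell_t-p)^2$. The inputs are functions of $O$, and $|\hat\ell_tu_t-p\bar u_t|\le|\hat\ell_t-p|+o_t$. Also $\sum_t(\bar u_t-\bar u_{r(t)})^2\le2h(S_0+1)$. Hence
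\[
\mathrm{KL}(\bP_\chi\|\bP_0)\le Ch^3\epsilon^2(S_0+H).
\]
Clearly $H\le qT$. Write $\mathsf I$ for mutual information. Pinsker's inequality and the independence of the $\ell_t$ give a second bound,
\[
2H\le\sum_t\mathsf I(\ell_t;O)\le\mathsf I(\ell;O)\le b+\frac1{2\sigma^2}\sum_t\bE\mu_t^2\le b+Ch^3\epsilon^2T\le b+CT^{1/3}.
\]
The third inequality uses $\mathsf I(\ell;O_0)\le b$, and compares the law of $y$ given $(\ell,O_0)$ with its law under $\bP_0$. Thus $S_0+H\le Ck_*$, and the relative entropy is at most $Cc_0^2\le1/50$.

\emph{Conclusion.} The events $\cA_{\pm1}$ are disjoint, so $\bP_0(\cA_\chi)\le1/2$ for some $\chi$. By Pinsker's inequality $\bP_\chi(\cA_\chi)\le0.6$, and after clipping the probability is at most $0.61$. For large $T$, \eqref{eq:lbreg} now gives $R(T)\ge\epsilon T/8$.
\end{proof}

\begin{lemma}[A pole at $1$]\label{l:hold}
Let $n\ge3$, $0\le q\le1/2$, and let $\Gamma$ and $T$ exceed a numerical constant. For every controller there is an instance satisfying Assumption~\ref{a1}, in which $A$ has spectrum $\{0,1\}$ and $R(T)\ge T^{2/3}/(C\log^{3/2}T)$.
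\end{lemma}
\begin{proof}
Take $\epsilon$ and $W$ from the preceding proof for a perfect channel. Let $s_t$ be the value held by the actuator:
\[
e_{t+1}=\tfrac12,\quad s_{t+1}=s_t+\ell_tu_t,\quad y_{t+1}=\chi\epsilon s_t+W_t,\qquad c=y_t+|u_t|+(|s_t|-1)_+^2 .
\]
Let $K_0$ be $u=-s$, and compare with $u=-s-2\chi e$. For both gains $\bE\|\Phi(t,0)\|^2\le C2^{-t}$, so both lie in $\cK(\theta,\Gamma)$.

Regard the losses as internal randomness, and $s_t$ as the input of a controller for the preceding instance with a perfect channel. Since $|s_{t+1}-s_t|\le|u_t|$, that controller pays no more than the given one. Our comparison gain reaches $s=-\chi$ after a bounded expected time and stays there. It therefore pays at most $C$ more than the comparison gain in~\eqref{eq:lbreg}. The claim follows from the preceding proof with $q=0$.
\end{proof}

\section{Main Results}
\begin{theorem}[Bound on Regret]\label{t:up}
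Under Assumptions~\ref{a1} and~\ref{a2}, for all disturbances with $|w_t|\le1$ and all $\Gamma$-admissible costs, IV-UCB satisfies
\[
R(T)\le C\sqrt{T/q_0}\,\log T .
\]
The constant depends only on $(n,\Gamma)$ if $m=1$, and on $(n,m,\Gamma,q_0)$ otherwise. Under Assumption~\ref{a1} alone, the variant in Lemma~\ref{l:etc} satisfies $R(T)\le CT^{2/3}\sqrt{\log T}$, with $C$ depending only on $(n,m,\Gamma)$.
\end{theorem}
\begin{proof}
Let $\cG$ be the event of Lemma~\ref{l:warm} with $k_0=1+2/\nu$. The warm-up contributes at most $CN$ to the regret.

First ignore the guard and condition on $\cG$. Then $\theta\in\Theta$, and the best gain $K^*\in\cK(\theta,\Gamma)$ is within $1/T$ of some $K\in\cN$. By Lemmas~\ref{l:transfer} and~\ref{l:lip}, the expected cost of $K^*$ after the warm-up is within $C\sqrt T$ of $\sum_tf_t(K)$. Lemma~\ref{l:core}, or Lemma~\ref{l:etc} for the variant, then gives the stated bound.

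Next we account for the guard on $\cG$. The unguarded run has $\bE[Y_t^{1+\nu};\cG]\le C$ by Lemmas~\ref{l:mom} and~\ref{l:warm}. Let $\varsigma$ be the time at which the guard acts. Since $Y_\varsigma>T^{2/\nu}$,
\[
\bE[Y_\varsigma;\ \varsigma\le T,\ \cG]\le T^{-2}\sum_t\bE[Y_t^{1+\nu};\cG]\le C/T .
\]
The guarded and unguarded runs agree before $\varsigma$. From then on, each has conditional expected absolute cost at most $CTY_\varsigma$. So the guard changes the expected cost by at most $C$.

On $\cG^c$ the guard limits the conditional expected absolute cost after the warm-up to $C(T^{1+2/\nu}+Y_{N+1})$, because $K_0$ is stable. This contributes at most $C$, since $\bP(\cG^c)\le T^{-k_0}$.
\end{proof}

\begin{theorem}[Minimax Regret]
Let $n\ge3$, $0<q_0\le1/2$, and let $\Gamma$ exceed a numerical constant. Consider the smallest worst-case regret of any controller over the instances satisfying Assumptions~\ref{a1} and~\ref{a2}.
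\begin{enumerate}
\item[(a)] For every $m$ and fixed $q_0$, it is $\tilde\Theta(\sqrt T)$.
\item[(b)] For $m=1$, it is $\tilde\Theta(\min\{T^{2/3},\sqrt{T/q_0}\})$, uniformly in $q_0$.
\item[(c)] If the eigenvalue condition is dropped from Assumption~\ref{a2}, it is $\tilde\Theta(T^{2/3})$ for every $q_0$.
\item[(d)] For $b$-bit controllers, it is $\tilde\Omega(\min\{T^{2/3},T/\sqrt b\})$, even when $p$ is known.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{t:up}; in (b), run whichever of the two rules has the smaller bound. The lower bounds are Lemmas~\ref{l:lb} and~\ref{l:hold} with $q=q_0$.
\end{proof}

\section{Conclusion and Future Work}
Acknowledged packet losses act as randomized experiments on the plant. Under arbitrary disturbances they lower the minimax regret exponent from $2/3$ to $1/2$. The improvement disappears if the loss rate is below $T^{-1/3}$, if acknowledgments are withheld from the controller, or if the actuator holds its input. These statements concern regret at a fixed margin of stability. Losses can still raise the cost of the best gain.

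Several questions remain. For $m>1$ we have the optimal dependence on $T$, but not on $q$. We have not tracked the dependence on the margin or on the dimensions. IV-UCB keeps $T^{O(mn)}$ weights, and an efficient version for convex costs would be useful. Finally, our bounds hold in expectation and for bounded disturbances, whereas~\cite{sk} considers high-probability bounds for stochastic noise.

\section*{Appendix}
The usual analysis of the switching rule of~\cite{gvw} needs losses that do not depend on the gains drawn. Ours do, through $\hat w$. The next lemma shows that a weak dependence is harmless.

\begin{lemma}\label{l:lazy}
In an episode, let the functions $g_t:\cN\to[-\Lambda,\Lambda]$ and the gain $K$ be determined before $K_\tau$ is drawn. Then
\[
\bE_\tau\sum_{\cI}\big(g_t(K_t)-g_t(K)\big)\le\bE_\tau\sum_{\cI}\big(\langle\pi_t,\hat g_t\rangle-\hat g_t(K)\big)+8\,\bE_\tau\sum_{\cI}\|\hat g_t-g_t\|_\infty .
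\]
\end{lemma}
\begin{proof}
Put $l_t=(g_t+\Lambda)/(2\Lambda)$, $\varepsilon_t=\|\hat l_t-l_t\|_\infty$ and $\varepsilon=\sum_{\cI}\varepsilon_t$. Let $\pi^\circ_t$ be the weights obtained from $\pi_\tau$ with the losses $l_t$. Their unnormalized logarithms differ from those of $\pi_t$ by at most $\varepsilon/L$, so $\|\pi_t-\pi^\circ_t\|_1\le2\varepsilon/L$. The kernel
\[
Q_t(K',\cdot)=e^{-l_t(K')/L}\delta_{K'}+\big(1-e^{-l_t(K')/L}\big)\pi^\circ_{t+1}
\]
is deterministic under $\bE_\tau$, and $\pi_t^\circ Q_t=\pi^\circ_{t+1}$. The law of $K_{t+1}$ given the past differs from $Q_t(K_t,\cdot)$ by at most $2\varepsilon_t/L+2\varepsilon/L^2$ in the $1$-norm. Markov kernels contract this norm. By induction, the law of $K_t$ under $\bE_\tau$ is within $4\bE_\tau\varepsilon/L$ of $\pi^\circ_t$. Therefore
\[
\bE_\tau\sum_{\cI}l_t(K_t)\le\sum_{\cI}\langle\pi_t^\circ,l_t\rangle+4\bE_\tau\varepsilon\le\bE_\tau\sum_{\cI}\langle\pi_t,\hat l_t\rangle+7\bE_\tau\varepsilon .
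\]
Replacing $l_t(K)$ by $\hat l_t(K)$ costs one more $\bE_\tau\varepsilon$. Multiply by $2\Lambda$.
\end{proof}

\begin{lemma}\label{l:ell}
With $M$ the matrix of the episode containing $t$, we have $\sum_t|Mz_t|\le C\sqrt{\lambda T\log T}+CL\log T$.
\end{lemma}
\begin{proof}
For an episode put $s=\lambda^{-1}\sum_{\cI}|Mz_t|^2$. The episode multiplies $\det(I+\Sigma/\lambda)$ by at least $1+s$, and this determinant never exceeds $(CT)^m$. So the sum of $\min\{s,1\}$ over episodes is at most $C\log T$. There are thus at most $C\log T$ episodes with $s>1$, each contributing at most $CL$. Apply Cauchy--Schwarz to the rest.
\end{proof}

We now specify the warm-up. Fix a small constant $\delta_0>0$. Draw independently $\zeta_t$ uniform on the unit sphere of $\bR^m$, and $\kappa_t$ Bernoulli with mean $1-\delta_0$. Send
\[
u_t=\kappa_tu'_t,\qquad u'_t=K_0x_t+\delta_0(1+|x_t|)\zeta_t .
\]
After $N$ slots, let $\theta_0$ minimize~\eqref{eq:stat} with $(\ell_t,u_t,p')$ replaced by $(\kappa_t\ell_t,u'_t,(1-\delta_0)p')$, and with $z_t=u'_t/(1+|x_t|)$ in every slot. Call two models \emph{$\delta$-close} if their values of $p$, and of $A^iB$ for $0\le i\le n$, differ by at most $\delta$.

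\begin{lemma}[Warm-up]\label{l:warm}
Let $N\ge\sqrt T$, and let the minimization be over $\Theta_1$ or $\Theta_2$, with $\theta$ in that set. For small $\nu$ we have $\bE Y_t^{1+\nu}\le C$ for $t\le N+1$. There are constants $\Gamma_2\ge\Gamma_1\ge\Gamma$ such that, for every constant $k_0$, with probability at least $1-T^{-k_0}$, the models $\theta$ and $\theta_0$ are $\delta$-close with $\delta=C\sqrt{\log T/N}$, and
\[
\cK(\theta,\Gamma)\subset\cK(\theta_0,\Gamma_1)\subset\cK(\theta,\Gamma_2).
\]
\end{lemma}
\begin{proof}
For small $\delta_0$, the function $U_t=1+x_t^\top P_{K_0}x_t$ satisfies $\bE[U_{t+1}\mid x_1,\dots,x_t]\le\rho U_t+C$ and $U_{t+1}\le CU_t$. The moment bound follows as in Lemma~\ref{l:mom}.

The conditional mean of $z_tz_t^\top$, before $\zeta_t$ is drawn, is at least $\delta_0^2I/m$. Azuma's inequality for each entry gives $V\succeq NI/C$ outside an event of probability $Ce^{-N/C}$. The mean of $\kappa_t\ell_t$ is bounded away from $0$ and $1$. Lemma~\ref{l:iv} therefore gives $\delta$-closeness.

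For the inclusions, let $\theta,\theta'\in\Theta_1$ be any $\delta$-close models. Write $\Delta_A=A-A'$, $\Delta_B=B-B'$ and $\bar A=A+pBK_0$. The powers of $\bar A$ are mean transition matrices under $K_0$, so $\|\bar A^k\|\le C\rho^k$. For $k<n$, induction shows $\bar A^kB=\sum_{j\le k}A^jBC_{k,j}$ with bounded matrices $C_{k,j}$. By~\eqref{eq:markov} and Lemma~\ref{l:res}, $\|\Delta_A\bar A^kB\|\le C\delta\rho^k$ for all $k$. Thus
\begin{equation}\label{eq:coarse}
d_{t+1}=\bar Ad_t+Bv_t\ \ (t\ge\tau)\quad\Longrightarrow\quad|\Delta_Ad_t|\le C\rho^{t-\tau}|d_\tau|+C\delta\sum_{\tau\le s<t}\rho^{t-s}|v_s| .
\end{equation}
Let $K$ be stable for $\theta'$, and let $d_{t+1}=(A+\ell_tBK)d_t$ with $d_0$ deterministic. Then~\eqref{eq:coarse} applies with $v_t=(\ell_tK-pK_0)d_t$. Also, $d$ follows the closed loop of $(A',B',p)$ forced by $\Delta_Ad_t+\ell_t\Delta_BKd_t$. By~\eqref{eq:iss}, for every $t_1$,
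\[
\sum_{t\le t_1}\|d_t\|_2\le C|d_0|+C\delta\sum_{t\le t_1}\|d_t\|_2 .
\]
For large $T$ we have $C\delta\le1/2$. Hence $P=\sum_{t\ge0}\bE\,\Phi(t,0)^\top\Phi(t,0)\preceq CI$, with $C$ independent of $k_0$. This $P$ satisfies the Lyapunov relation in~\eqref{eq:lyap} with equality, so $K$ is stable for $\theta$. Applying this conclusion once in each direction gives $\Gamma_1$ and $\Gamma_2$.
\end{proof}

\begin{lemma}[A variant for all plants]\label{l:etc}
Modify Algorithm~1 by taking $N=\lceil T^{2/3}\rceil$, $\theta_0\in\Theta_1$, $\Theta=\{\theta_0\}$ and $\alpha=0$. Under Assumption~\ref{a1}, given the event of Lemma~\ref{l:warm}, the unguarded main loop satisfies
\[
\bE\sum_t\big(c_t(x_t,u_t,u_{t-1})-f_t(K)\big)\le CT^{2/3}\sqrt{\log T}
\]
for every $K\in\cN$ determined before the loop starts.
\end{lemma}
\begin{proof}
Here $\hat\theta=\theta_0$. Define the bounded sequence $x^\circ$ by $x_1^\circ=0$ and $x^\circ_{t+1}=\bar Ax^\circ_t+w_t$. Put $w^\circ_t=w_t+\Delta_Ax^\circ_t$, and choose $\bar w$ as before.

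The sequence $d=x-x^\circ$ satisfies the recursion in~\eqref{eq:coarse} with $v_t=\ell_tu_t-pK_0x_t$. The same is true for every simulated trajectory of the true model. Hence the right side of~\eqref{eq:what} and the forcing term in~\eqref{eq:d1} have $L^2$ norm at most $C(\delta+\rho^{t-\tau})$, the latter uniformly in the gain. By Lemma~\ref{l:lip} and~\eqref{eq:iss},
\[
\bE\sum_{\cI}\|\hat g_t-f_t\|_\infty\le C(1+\delta L).
\]
Apply Lemma~\ref{l:lazy} with $g_t=f_t$, then the bound for exponential weights and Lemma~\ref{l:transfer}. The total is at most $C(\delta T+\sqrt T\log T)$, and $\delta\le CT^{-1/3}\sqrt{\log T}$.
\end{proof}

\end{document}
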